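\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{geometry}

\title{Almost everywhere differentiation on a Banach space endowed with a Gaussian measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\F{\mathcal{F}}
\def\A{\mathcal{A}}
\def\D{\mathcal{D}}
\def\G{\mathcal{G}}
\def\tr{\mathrm{tr}}
\newcommand{\ee}{\varepsilon}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\def\fin{\hfill$\square$\vskip 2mm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\maketitle

\begin{abstract}
We prove the Hardy--Littlewood maximal inequality and the almost everywhere differentiation theorem in $L^p$, $p>3/2$, for the balls of an arbitrary norm and for any Gaussian measure satisfying $\gamma(B(0,r))^2\le\Lambda\,\gamma(B(0,r/2))\,\gamma(B(0,2r))$. Every separable Banach space carries such a measure with full support.
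\end{abstract}

\section{Introduction}

Let $(X,\|\cdot\|)$ be a real separable Banach space and $\gamma$ a centered Gaussian measure on $X$ with full support. For the closed balls $B(x,r)$ we put
$$A_rf(x):=\frac1{\gamma(B(x,r))}\int_{B(x,r)}f\,d\gamma,\qquad b(r):=\gamma(B(0,r)).$$
The \emph{differentiation problem} asks whether $A_rf\to f$ almost everywhere as $r\to0$.

\begin{theorem}\label{Main}
Assume that for some $\Lambda<\infty$,
\begin{equation}\label{Hyp}
b(r)^2\le\Lambda\, b(r/2)\,b(2r)
\end{equation}
for all $r>0$. Then for every $p>3/2$ and $f\in L^p(\gamma)$,
$$\Big\|\sup_{r>0}A_r|f|\Big\|_p\le C(p,\Lambda)\|f\|_p,$$
and for $\gamma$-almost every $x$,
\begin{equation}\label{Diff}
\lim_{r\to0}\frac1{\gamma(B(x,r))}\int_{B(x,r)}|f-f(x)|\,d\gamma=0.
\end{equation}
\end{theorem}

Nothing is assumed on the norm, and (\ref{Hyp}) is a restriction on small centered balls only. The opposite inequality $b(r/2)b(2r)\le b(r)^2$ is always true: it is the (B)-inequality of Cordero-Erausquin, Fradelizi and Maurey \cite{CFM}. Condition (\ref{Hyp}) means that the \emph{local dimension} $rb'(r)/b(r)$ changes by a bounded amount when $r$ is doubled.

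\begin{corollary}\label{Cor}
Let $(e_i,e_i^*)_{i\ge1}$ be a biorthogonal system in $X$, with $\|e_i\|=1$, $\sup_i\|e_i^*\|<\infty$, and such that the $e_i$ span a dense subspace. Let $\gamma$ be the law of $\sum_i\sqrt{c_i}\,\xi_ie_i$, where the $\xi_i$ are independent standard Gaussian variables and $0<c_{i+1}\le c_i/i^\alpha$ for some $\alpha>0$. Then (\ref{Hyp}) holds.

In particular, every separable Banach space carries a Gaussian measure of full support for which (\ref{Diff}) holds for all $f\in L^p$, $p>3/2$.
\end{corollary}

The problem has mostly been studied for Hilbert norms. Preiss \cite{P} showed that (\ref{Diff}) can fail for an indicator function, and Preiss, Riss and Ti\v ser \cite{PRT} that it can fail uniformly. For rapidly decreasing covariance eigenvalues $c_i$, Preiss and Ti\v ser \cite{PT} obtained convergence in measure. Ti\v ser \cite{T} then proved (\ref{Diff}) for $p>1$ when $c_{i+1}\le c_i/i^\alpha$ with $\alpha>5/2$. Recently Wang, Yu, Zhang, Zhang and Zhao \cite{WYZ} gave a complete spectral characterization in the Hilbert case. The choice of norm matters: by \cite{REN}, the differentiation theorem for integrable functions can fail after an equivalent renorming. We know of no earlier almost everywhere theorem valid for an arbitrary norm.

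Our starting point is the paper of Nolot \cite{N}, where Ti\v ser's theorem is the key tool for Monge's problem on a Hilbert space, and which closes by proposing other norms. Corollary \ref{Cor} provides this tool for the balls of any separable Banach space.

The exponent $3/2$ is that of the dimension-free theorem of Bourgain \cite{B1,B2} and Carbery \cite{C} for the Lebesgue measure and general convex bodies (see \cite{DGM}). From \cite{B1} we take the idea that a Fourier transform at one frequency only sees a marginal of low dimension. However a Gaussian measure is not translation invariant, and the shape of its restriction to a ball varies with the center and the radius. We show that, up to an error $h$, the balls of radius about $r$ are very thin along a subspace whose dimension is within $O(\log(1/h))$ of the local dimension. A Fourier--Laplace transform removes this subspace, and the remaining directions cost only powers of $\log(1/h)$.

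Section 2 collects facts on log-concave measures. Section 3 constructs the thin subspace and bounds $A_r$ on $L^1$. Section 4 compares averages, first for neighbouring radii and then for distant ones. Section 5 contains the proofs of the two statements above, followed by comments on their sharpness.

\section{Recalls on log-concave measures}

In Sections 2--4 all spaces are Euclidean. The letters $\gamma$ and $\varphi$ denote the standard Gaussian measure and density of the space in which the variable lives. Norms and adjoints are taken with respect to $\gamma$.

We often use Pr\'ekopa's theorem, that marginals of log-concave functions are log-concave (see \cite{BL}). An even log-concave function is maximal at $0$. A convex function with $U(0)=0$ satisfies $U(tw)\ge tU(w)$ for $t\ge1$.

A \emph{kernel} is a function $e^{-W}$, with $W$ smooth and even, and $\nabla^2W$ bounded between two positive multiples of the identity. Marginals of kernels are kernels \cite{BL}. These bounds only serve to justify the computations and never enter the constants. If $\nu$ is a probability measure proportional to $e^{-W}\gamma$, it satisfies the Poincar\'e inequality with constant $1$ \cite{BL}, and Maurey's inequality \cite{M}:
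\begin{equation}\label{Maurey}
\int e^{\phi^\square}d\nu\int e^{-\phi}d\nu\le1,\qquad \phi^\square(x):=\inf_u\big(\phi(u)+|x-u|^2/4\big).
\end{equation}

Let $\nu$ be a probability measure with a log-concave density, $\psi\neq0$ a seminorm, and $\nu(\psi\le s_0)=2/3$. The inequalities of Borell \cite{BO} and Lata\l a \cite{L} give, with an absolute constant $C$,
\begin{equation}\label{BoLa}
\nu(\psi>ts_0)\le2^{-t/2}\quad(t\ge1),\qquad
\nu(\psi\le ts)\le Ct\,\nu(\psi\le s)\quad(t\le1,\ s\le s_0).
\end{equation}
Hence $s_0$, $\E_\nu\psi$ and $(\E_\nu\psi^2)^{1/2}$ are comparable, and
\begin{equation}\label{Small}
\nu(\psi\le s)\le Cs/\E_\nu\psi\qquad(s>0).
\end{equation}

\begin{lemma}\label{Damp}
Let $\Phi(s):=\E_\nu e^{-\psi^2/s^2}$. For $0<\eta\le1/2$ we have $1/\Phi(1)-1\le C\eta/\Phi(\eta)$.
\end{lemma}

{\bf Proof.}
If $\Phi(1)\ge1/2$, the left side is at most $2\E_\nu\psi$, while (\ref{Small}) gives $\Phi(\eta)\le C\eta/\E_\nu\psi$. Otherwise $\nu(\psi\le1/2)\le e^{1/4}\Phi(1)\le2/3$, so $\nu(\psi\le s)\le Cs\Phi(1)$ for $s\le1/2$. The set $\{\psi\le1/2\}$ then contributes at most $C\eta\Phi(1)$ to $\Phi(\eta)$. On its complement $e^{-\psi^2/\eta^2}\le C\eta e^{-\psi^2}$. Thus $\Phi(\eta)\le C\eta\Phi(1)$.
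\fin

\begin{lemma}\label{Recip}
Let $\kappa$ be a kernel, $\pi$ a possibly infinite measure with a positive log-concave density, and $L(r):=\int\kappa(w/r)\pi(dw)$. For $0<\ee\le1/2$,
$$0\le rL'(r)\le\frac{C\,L(r)^2}{\ee\, L((1-\ee)r)},$$
with $C$ absolute. Consequently, for $r\le r'$,
$$\frac{L(r')-L(r)}{L(r')^2}\le\frac1{L(r)}-\frac1{L(r')}\le\frac{C\log(r'/r)}{\ee\, L((1-\ee)r)}.$$
\end{lemma}

{\bf Proof.}
We may assume $r=1$, $L(1)=1$ and $\kappa=e^{-U}$ with $U(0)=0$. Put $\nu=e^{-U}\pi$ and $\beta=L(1-\ee)\le1$. Then $L'(1)=\E_\nu\ps w{\nabla U}\ge0$.

The function $J(\tau)=\int e^{-\tau U(w/\tau)}d\pi$ is log-concave by Pr\'ekopa's theorem, with $J(1)=1$ and $J(1-\ee)\ge\beta$. Therefore
$$\E_\nu[\ps w{\nabla U}-U]=J'(1)\le\ee^{-1}\log(1/\beta).$$
Let $S$ be the sum of $U$ and of an independent standard exponential variable. Its density $e^{-s}\pi(U\le s)$ is log-concave on $[0,\infty)$. By (\ref{Small}),
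$$\beta\le\E_\nu e^{-\ee U}=(1+\ee)\E e^{-\ee S}\le C/(\ee\,\E S).$$
So $\E_\nu U\le C/(\ee\beta)$, and we add the two bounds.
\fin

\section{Structure of the Gaussian measure on a small ball}

We replace the indicator of the unit ball by a kernel $k$ on $\R^m$. Put $k_r(w)=k(w/r)$ and
$$Z_r(x)=\int k_r(w)\varphi(x+w)dw,\qquad \alpha_r(x,w)=\frac{k_r(w)\varphi(x+w)}{Z_r(x)},$$
$$A_rf(x)=\int f(x+w)\alpha_r(x,w)dw,\qquad b(r)=Z_r(0).$$
\emph{We assume that (\ref{Hyp}) holds for all $r\ge r_0>0$. From now on the constants $c,C>0$ depend only on $\Lambda$, and on $p$ when it appears.}

Let $\mu_r=k_r\gamma/b(r)$, with expectation $\E_r$ and covariance $\Sigma_r$. By the Poincar\'e inequality $\Sigma_r\le I$. Differentiating $b(r)=r^m\int k(u)\varphi(ru)du$ gives
\begin{equation}\label{Dim}
n(r):=rb'(r)/b(r)=m-\E_r|w|^2=\tr(I-\Sigma_r).
\end{equation}

The next lemma is a quantitative (B)-inequality; see \cite{HLRV} for related stability results. The first half of the proof is the method of \cite{CFM}, and the second is close to an argument of Klartag \cite{K}.

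\begin{lemma}\label{Stab}
$-rn'(r)\ge\frac12\tr(\Sigma_r-\Sigma_r^2)$.
\end{lemma}

{\bf Proof.}
A second differentiation gives $-rn'(r)=2\E_r|w|^2-\mathrm{Var}_{\mu_r}|w|^2$. Let $\G\ge0$ be the self-adjoint operator of the form $\E_r|\nabla u|^2$. We have $\G\ge1$ on functions of mean zero, and Bochner's formula gives
$$\E_r(\G u)^2\ge\E_r\|\nabla^2u\|_{HS}^2+\E_r|\nabla u|^2.$$
Solve $\G u=|w|^2-\E_r|w|^2$ and put $v_i=\partial_iu$. The variance of $|w|^2$ equals both $2\E_r\ps w{\nabla u}$ and $\E_r(\G u)^2$. Hence it is at most
$$\sum_i\E_r\big[4w_iv_i-v_i^2-|\nabla v_i|^2\big]\le4\sum_i\E_r\big[w_i(1+\G)^{-1}w_i\big].$$
Since $2-4/(1+t)\ge1-1/t$ for $t\ge1$, we get $-rn'(r)\ge\sum_i\delta_i$, where $\delta_i=\E_r[w_i(1-\G^{-1})w_i]$.

Choose coordinates in which $\Sigma_r=\mathrm{diag}(s_i)$, and let $g=\G^{-1}w_i$. Then $\E_r|\nabla g|^2=s_i-\delta_i$, and Bochner's formula gives $\E_r\|\nabla^2g\|_{HS}^2\le\delta_i$. Also $\E_r\partial_jg=\E_rw_iw_j$. The Poincar\'e inequality applied to $\nabla g$ yields $s_i-\delta_i-s_i^2\le\delta_i$.
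\fin

In particular $n$ is nonincreasing. Applying (\ref{Hyp}) at $r$ and $2r$,
$$2^{n(r)}\le b(r)/b(r/2)\le\Lambda^2b(4r)/b(2r)\le\Lambda^22^{n(2r)}.$$
Thus
\begin{equation}\label{Slow}
0\le n(r)-n(R)\le C\log(2R/r)\qquad(r_0\le r\le R).
\end{equation}

Whenever a subspace $E$ has been chosen, we write $d=\dim E$, $F=E^\perp$ and $w=(w_1,w_2)\in E\oplus F$.

\begin{proposition}\label{Thin}
For $R\ge r_0$ and $0<\eta\le1/2$ there is a subspace $E$ such that, for all $r\in[r_0,R]$,
$$\E_r|w_1|^2\le\eta,\qquad|n(r)-d|\le C\log\frac R{\eta r}.$$
\end{proposition}

{\bf Proof.}
Call $R\ge r_0$ \emph{regular} if $\tr(\Sigma_R-\Sigma_R^2)\le C_0$. By Lemma \ref{Stab} and (\ref{Slow}), we can fix $C_0$ so that each interval $[\rho,2\rho]$ with $\rho\ge r_0$ contains a regular radius. For $R$ regular, let $E_R$ be spanned by the eigenvectors of $\Sigma_R$ with eigenvalue at most $1/2$, and let $P_R$ be the orthogonal projection onto it. By (\ref{Dim}),
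\begin{equation}\label{Reg}
\E_R|P_Rw|^2\le2C_0,\qquad|n(R)-\dim E_R|\le2C_0.
\end{equation}
Let $\Theta$ be the least number $\ge2$ such that
$$\E_r|P_Rw|^2\le\Theta r/R\qquad\text{for $R$ regular and }r_0\le r\le R/2.$$
It is finite: $b$ is bounded, so $n(R)\to0$ and $E_R=\{0\}$ for large $R$. It suffices to prove $\Theta\le C$. Indeed the proposition then follows with $E=E_S$, for a regular $S\in[\Theta R/\eta,2\Theta R/\eta]$.

Fix $r,R$ as in the definition of $\Theta$, and put $\lambda=R/r$. Let $e\in E_R$ be a unit eigenvector of $\Sigma_R$, with eigenvalue $\sigma^2$. Take a regular $S\in[\Theta\lambda^2R,2\Theta\lambda^2R]$ and let $E=E_S\cap e^\perp$. For $r\le\rho\le R$ we have
$$\E_\rho|w_1|^2\le\lambda^{-2},\qquad n(\rho)-d\le D:=C\log(\Theta\lambda),$$
and we may assume $D\ge2$. Write $\omega_\rho(w_2)=\int_Ek_\rho(w)\gamma(dw_1)=\omega_\rho(0)e^{-U_\rho(w_2)}$. By convexity and integration by parts,
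$$\E_\rho U_\rho\le\E_\rho\ps{w_2}{\nabla U_\rho}=n(\rho)-d+\E_\rho|w_1|^2\le D+1.$$
With $\tau=R/\rho$, a change of variables gives
$$\omega_R(\tau w_2)=\tau^d\omega_\rho(w_2)\,\E_\rho\big[e^{-(\tau^2-1)|w_1|^2/2}\,\big|\,w_2\big].$$
In particular $\omega_R(0)\le\tau^d\omega_\rho(0)$. Using Jensen's inequality and $b(R)\le\tau^{n(\rho)}b(\rho)$, we obtain
\begin{equation}\label{Two}
\E_rU_R(\lambda w_2)\le D+2,\qquad\int_F\omega_R(\tau w_2)\gamma(dw_2)\ge c\,\tau^{-D}b(R)\quad(1\le\tau\le\lambda).
\end{equation}

Let $g=c_0\ps ew/\sigma$, where the absolute constant $c_0$ is chosen by (\ref{BoLa}) so that $\E_Re^g\le2$. Consider
$$L(t)=b(R)^{-1}\int_Fe^g\omega_R(w_2/t)\gamma(dw_2).$$
By symmetry $e^g$ may be replaced here by $\cosh g$. So $L(1)\le2$, and $L(1-1/D)\ge c$ by (\ref{Two}). Lemma \ref{Recip} gives
$$\E_R[\cosh g\,\ps{w_2}{\nabla U_R}]=L'(1)\le CD.$$
For $v\in F$, convexity and evenness give $|\partial_vU_R|\le U_R(v)+\ps{w_2}{\nabla U_R}$. Integrating by parts,
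$$\frac{c_0(1-\sigma^2)}\sigma|\ps ev|=\big|\E_R[g\,\partial_vU_R]\big|\le2U_R(v)+CD.$$
Take $v=\lambda w_2$ and integrate against $\mu_r$. By (\ref{Two}), $\E_r|\ps ew|\le CD\sigma/\lambda$, hence $\E_r\ps ew^2\le CD^2\sigma^2/\lambda^2$. Summing over an eigenbasis of $E_R$ and using (\ref{Reg}),
$$\E_r|P_Rw|^2\le C\lambda^{-2}\log^2(\Theta\lambda).$$
Therefore $\Theta\le C\log^2(2\Theta)$, which bounds $\Theta$.
\fin

For a quadratic form $Q\ge0$, put $Z_r^Q(x)=\int k_r(w)e^{-Q(w)}\varphi(x+w)dw$.

\begin{proposition}\label{Lone}
There is $\eta_0=\eta_0(\Lambda)\in(0,1/2)$ with the following property. If $r\ge12r_0$ and $\E_\rho Q\le\eta_0$ for all $\rho\in[r/12,12r]$, then for $2/3\le\lambda\le3/2$ and all $y$,
$$\int\frac{k_{\lambda r}(y-x)}{Z_r^Q(x)}\gamma(dx)\le C\,\frac{b(\lambda r)}{b(r)}.$$
In particular the $A_r$, $r\ge12r_0$, are uniformly bounded on $L^1$, hence on every $L^p$.
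\end{proposition}

{\bf Proof.}
The function $\varphi/Z_r^Q$ is even, and it is log-concave as the reciprocal of a Laplace transform. So the integral is even and log-concave in $y$, and we may take $y=0$. We must then bound the mass of
$$\sigma:=\frac{b(r)}{Z_r^Q}\,\mu_{\lambda r}.$$
This is a finite log-concave measure, and $\sigma\ge\mu_{\lambda r}$.

Take $E$ from Proposition \ref{Thin} with $R=12r$ and $\eta=\eta_0$. Until $\eta_0$ is fixed, the constants do not depend on it. We have $|n(\rho)-d|\le D:=C\log(1/\eta_0)$ on $[r/12,12r]$. Put $\psi^2=Q+72|w_1|^2$ and
$$\omega(w_2)=(2\pi)^{-d/2}\int_Ek_re^{-\psi^2}dw_1=\omega(0)e^{-U(w_2)},\qquad I(t)=\int_F\omega(w_2/t)\gamma(dw_2).$$
Then $I(t)=t^{-d}b(tr)\,\E_{tr}\exp(|w_1|^2/2-\psi^2/t^2)$. For $1/12\le t\le12$ the expectation lies in $[c,1]$. So both $I(t)$ and $t^{-d}b(tr)$ are within a factor $e^{CD}$ of $b(r)$.

Suppose $\psi(x)\le1$. Since $|x_1+w_1|^2/2\le1+|w_1|^2$, we have $Z_r^Q(x)\ge c\int\omega(y_2-x_2)\gamma(dy_2)$. For $u\in F$ substitute $y_2=(x_2-u)/2+y'$. By convexity,
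$$U(y_2-x_2)=U(y'-x_2/2-u/2)\le U(8y')+\tfrac34U(x_2/\lambda)+U(4u).$$
Translating $\gamma$ by $v$ multiplies the integral of a nonnegative even function by at least $e^{-|v|^2/2}$. Optimizing in $u$, with $\phi(u)=2U(4u)$, we obtain
$$b(r)/Z_r^Q(x)\le e^{CD}\exp\big(\tfrac34U(x_2/\lambda)+\tfrac12\phi^\square(x_2)\big).$$
The marginal on $F$ of the restriction of $\mu_{\lambda r}$ to $\{\psi\le1\}$ is at most $C\lambda^db(\lambda r)^{-1}\omega(x_2/\lambda)\gamma$. Moreover $U(x_2/\lambda)/8\ge U(x_2/12)$. Let $\nu$ be the probability measure proportional to $\omega(x_2/12)\gamma$. By (\ref{Maurey}) and $\phi(u)+U(u/12)\le U(12u)$,
$$\int_{\{\psi\le1\}}\Big(\frac{b(r)}{Z_r^Q}\Big)^{7/6}d\mu_{\lambda r}\le e^{CD}\int e^{\phi^\square}d\nu\le e^{CD}\frac{I(12)}{I(1/12)}\le\eta_0^{-C}.$$
Thus $\sigma(\psi\le1)\le\eta_0^{-C}$.

Fix an absolute $t\in(0,1)$ such that $Ct\le1/4$ in (\ref{BoLa}). Since $\E_{\lambda r}\psi^2\le73\eta_0$, the inequalities of H\"older and Borell give
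$$\sigma(t<\psi\le1)\le\eta_0^{-C}e^{-c/\sqrt{\eta_0}}.$$
Choose $\eta_0$ so that this is at most $1/2$ and $\mu_{\lambda r}(\psi\le t)\ge1/2$. Then $\sigma(\psi\le1)\le2\sigma(\psi\le t)$. Lata\l a's inequality, applied to the normalized measure, forces $\sigma(\psi\le1)>\frac23\sigma(\R^m)$.
\fin

\section{Comparison of averages with different radii}

Fix $24r_0\le r_*\le R_*$ and $0<h\le h_0:=e^{-20}$ such that $r_*\ge h^3R_*$. Put $\ee=1/\log(1/h)$. The radii in the following construction belong to $[r_*/2,2R_*]$. Two of them are called \emph{close} if $|\log(\rho/\rho')|\le5\ee$.

Take $E$ from Proposition \ref{Thin} with $R=24R_*$ and $\eta=\eta_0h^{20}$. Let $d'=\max(d-2,0)$, so that $|n(\rho)-d'|\le C/\ee$. Define
$$Q_\rho(w)=8R_*^2|w_1|^2/\rho^2,\qquad\kappa_\rho=\rho^{-d'}k_\rho e^{-Q_\rho},\qquad\omega_\rho(w_2)=\int_E\kappa_\rho(w)dw_1.$$
We have $2|w_1|^2\le Q_\rho\le32h^{-6}|w_1|^2$, so Proposition \ref{Lone} applies to $Q_\rho$ and to $h^{-4}Q_\rho$. For an integrable function $\kappa$ and $a\in E$, put
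\begin{gather*}
T_\kappa f(x)=\frac1{\varphi(x_1)}\int f(y)\kappa(y-x)\gamma(dy),\qquad T_\rho=T_{\kappa_\rho},\\
N_\rho(x)=\frac{Z_\rho(x)}{\rho^{d'}\varphi(x_1)},\qquad\tilde N_\rho(x)=\frac{Z_\rho^{h^{-4}Q_\rho}(x)}{\rho^{d'}\varphi(x_1)},\\
L_\rho(a,x_2)=\int\kappa_\rho(w)e^{-\ps a{w_1}}\varphi(x_2+w_2)dw.
\end{gather*}
Comparing the integrands,
\begin{equation}\label{Order}
\tilde N_\rho(x)\le T_\rho1(x)\le L_\rho(x_1,x_2)\le\int\kappa_\rho(w)e^{|w_1|^2-\ps{x_1}{w_1}}\varphi(x_2+w_2)dw\le N_\rho(x).
\end{equation}
Lemma \ref{Damp}, applied to $\alpha_\rho(x,w)dw$ with $\psi^2=Q_\rho$ and $\eta=h^2$, reads
\begin{equation}\label{Norm}
\frac1{T_\rho1}-\frac1{N_\rho}\le\frac{Ch^2}{\tilde N_\rho}.
\end{equation}

\begin{lemma}\label{Approx}
If $\rho,\rho'$ are close, then for all $f\ge0$, $a\in E$ and $y_2\in F$,
\begin{equation}\label{Col}
\int\frac{N_{\rho'}}{\tilde N_\rho}A_{\rho'}f\,d\gamma\le C\int f\,d\gamma,\qquad\int_F\frac{\omega_{\rho'}(y_2-x_2)}{L_\rho(a,x_2)}\gamma(dx_2)\le C.
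\end{equation}
Moreover $N_\rho^{-1}T_\rho$ and $(T_\rho1)^{-1}T_\rho$ are within $Ch$ of $A_\rho$ in the operator norm of $L^2$.
\end{lemma}

{\bf Proof.}
For close radii, $\rho^{-d'}b(\rho)$ and $(\rho')^{-d'}b(\rho')$ are comparable. So the first bound follows from Proposition \ref{Lone}.

The function $\varphi(x_2)/L_\rho(a,x_2)$ is the reciprocal of a Laplace transform in $(a,x_2)$. Hence the second integral is even and log-concave in $(a,y_2)$, and we may take $a=0$, $y_2=0$. Now
$$Z_\rho^{Q_\rho}(x)\le(2\pi)^{-d/2}\rho^{d'}L_\rho(0,x_2),\qquad(2\pi)^{-d/2}\kappa_{\rho'}(x)\le(\rho')^{-d'}k_{\rho'}(x)\varphi(x_1).$$
So the integral is at most $(\rho/\rho')^{d'}\int k_{\rho'}/Z_\rho^{Q_\rho}\,d\gamma\le C$.

Finally let $t=1-T_\rho1/N_\rho$. The Cauchy--Schwarz inequality gives
$$\Big|A_\rho f-\frac{T_\rho f}{N_\rho}\Big|^2\le tA_\rho|f|^2,\qquad\Big|\frac{T_\rho f}{T_\rho1}-\frac{T_\rho f}{N_\rho}\Big|^2\le\frac{t^2}{1-t}A_\rho|f|^2.$$
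By (\ref{Norm}), $t/(1-t)\le Ch^2N_\rho/\tilde N_\rho$. We integrate and use (\ref{Col}).
\fin

For $a,\xi\in E$, define the Fourier transform with a Gaussian window
$$\F f(a,\xi,x_2)=(2\pi)^{-d/2}\int_Ef(x)\sqrt{\varphi(x_1)\varphi(x_1-a)}\,e^{-i\ps\xi{x_1}}dx_1.$$
Plancherel's formula gives $\int|\F f|^2d\xi=\int|f|^2\varphi(x_1-a)\gamma(dx_1)$. By (\ref{Order}), $\int L_\rho(a,x_2)\varphi(x_1-a)da\le N_\rho(x)$. Jensen's inequality for $t\mapsto t^{-2}$ therefore yields
\begin{equation}\label{Planch}
\|f/N_\rho\|_2^2\le\iiint\frac{|\F f(a,\xi,x_2)|^2}{L_\rho(a,x_2)^2}\,da\,d\xi\,\gamma(dx_2).
\end{equation}

Given $a$ and $\xi$, choose a subspace $\Pi\subset E$ of dimension $d-d'$ containing them. We write $\bar\kappa$ for the marginal of $\kappa$ on $\Pi\oplus F$, and $\bar w$ for the projection of $w$ on $\Pi\oplus F$. Since $\sqrt{\varphi(x_1)\varphi(x_1-a)}=\varphi(x_1)e^{\ps a{x_1}/2-|a|^2/4}$, Fubini's theorem gives the exact formula
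\begin{equation}\label{Mult}
\F T_\kappa f(a,\xi,x_2)=\int_F\int_\Pi\bar\kappa(s,y_2-x_2)\,e^{-\ps as/2+i\ps\xi s}\,\F f(a,\xi,y_2)\,ds\,\gamma(dy_2).
\end{equation}
We use it for bounded $f$ of compact support, which is enough by density. By the choice of $d'$, the $\bar\kappa_\rho$ are dilates $\bar\kappa_1(\cdot/\rho)$ of a single kernel. Thus $\bar\kappa_\rho$, $\omega_\rho$ and $L_\rho$ increase with $\rho$, and Lemma \ref{Recip} applies to $\rho\mapsto L_\rho(a,x_2)$.

\begin{lemma}\label{Square}
If $\frac23r_*\le\rho_0<\dots<\rho_J\le(1+\ee)\rho_0$ and $\rho_i\le(1+h)\rho_{i-1}$, then
$$\sum_{i=1}^J\big\|N_{\rho_i}^{-1}(T_{\rho_i}-T_{\rho_{i-1}})f\big\|_2^2\le\frac{Ch}\ee\|f\|_2^2.$$
\end{lemma}

{\bf Proof.}
Since $\bar\kappa_{\rho_i}-\bar\kappa_{\rho_{i-1}}\ge0$, the Cauchy--Schwarz inequality in (\ref{Mult}) bounds $|\F(T_{\rho_i}-T_{\rho_{i-1}})f|^2$ by
$$(L_{\rho_i}-L_{\rho_{i-1}})(a,x_2)\int_F(\omega_{\rho_i}-\omega_{\rho_{i-1}})(y_2-x_2)\,|\F f(a,\xi,y_2)|^2\gamma(dy_2).$$
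By Lemma \ref{Recip}, the first factor is at most $Ch\ee^{-1}L_{\rho_i}^2/L_{(1-\ee)\rho_0}$. Insert this in (\ref{Planch}) and sum over $i$. The differences of the $\omega_{\rho_i}$ add up to at most $\omega_{\rho_J}$. We conclude by (\ref{Col}) and Plancherel's formula.
\fin

From now on $3/2<p<2$ and $q=p/(p-1)$.

\begin{proposition}\label{Near}
Let $\rho\ge24r_0$, $l\ge1$ and $\rho_i=2^{i2^{-l}}\rho$. There are Borel functions $0\le\theta_i\le1$ such that
$$\Big(\sum_{i=1}^{2^l}\|A_{\rho_i}f-\theta_iA_{\rho_{i-1}}f\|_p^p\Big)^{1/p}\le C2^{-cl}\|f\|_p.$$
\end{proposition}

{\bf Proof.}
Put $h=2^{-l}$. If $h>h_0$, take $\theta_i=0$. Otherwise use the construction with $r_*=\rho$, $R_*=2\rho$, and let $\theta_i=T_{\rho_{i-1}}1/N_{\rho_i}$. By (\ref{Order}) and the monotonicity of $L_\rho$, $\theta_i\le1$. By Lemma \ref{Approx}, $A_{\rho_i}-\theta_iA_{\rho_{i-1}}$ is within $Ch$ of $N_{\rho_i}^{-1}(T_{\rho_i}-T_{\rho_{i-1}})$ on $L^2$.

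Split the indices into $O(l)$ groups to which Lemma \ref{Square} applies. This proves the inequality for the exponent $2$, with constant $Cl2^{-l/2}$. For the exponent $1$ it holds with constant $C2^l$, by Proposition \ref{Lone}. Riesz--Thorin interpolation gives the constant $Cl2^{-l(2-3/p)}$.
\fin

We now treat distant radii. Write $\delta u(x,w)=u(x+w)-u(x)$. For a function $0\le\pi\le\alpha_r$, let $A^\pi f(x)=\int f(x+w)\pi(x,w)dw$, and let $L^q(\pi)$ refer to the measure $\pi(x,w)\,dw\,\gamma(dx)$. By Proposition \ref{Lone},
\begin{equation}\label{Triv}
\|\delta u\|_{L^s(\pi)}\le C\|u\|_s\qquad(1\le s\le\infty).
\end{equation}

\begin{proposition}\label{Far}
For $24r_0\le r\le R$ there is a Borel function $0\le\pi\le\alpha_r$ such that
$$\|A_rf-A^\pi f\|_p\le C(r/R)^c\|f\|_p,\qquad\|\delta A_R^*g\|_{L^q(\pi)}\le C(r/R)^c\|g\|_q.$$
\end{proposition}

{\bf Proof.}
Put $h=(r/R)^{1/3}$. If $h>h_0$, take $\pi=0$. Otherwise use the construction with $r_*=r$ and $R_*=R$. Let
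$$r^+=(1+h)r,\qquad G=\{N_{r^+}\le2N_r\},\qquad\pi(x,w)=\mathbf 1_G(x)\,\alpha_r(x,w)\,e^{-2Q_r(w)}.$$
The two operators in the statement are bounded for the exponents $1$ and $\infty$ respectively. By interpolation it suffices to bound both by $C(h/\ee)^{1/2}$ for the exponent $2$.

\vskip 2mm
\noindent$\ast$ \emph{The first inequality.} By (\ref{Order}), Lemma \ref{Recip} and (\ref{Norm}),
$$\frac1{N_r}-\frac1{N_{r^+}}\le\Big(\frac1{L_r}-\frac1{L_{r^+}}\Big)+\Big(\frac1{T_{r^+}1}-\frac1{N_{r^+}}\Big)\le\frac{Ch}\ee\Big(\frac1{\tilde N_{(1-\ee)r}}+\frac1{\tilde N_{r^+}}\Big).$$
Outside $G$ the left side is at least $1/(2N_r)$. So by (\ref{Col}), $\mathbf 1_{G^c}A_r$ has norm at most $Ch/\ee$ on $L^1$, hence at most $C(h/\ee)^{1/2}$ on $L^2$. For $f\ge0$,
$$0\le A_rf-A^\pi f\le\mathbf 1_{G^c}A_rf+2(A_rf-N_r^{-1}T_rf),$$
and Lemma \ref{Approx} controls the last term.

\vskip 2mm
\noindent$\ast$ \emph{Reduction of the second inequality.} Let $R'=R/(1+h)$ and $R^-=(1-\ee)(1-h)R'$. By Lemmas \ref{Approx} and \ref{Square}, $A_R$ is within $C(h/\ee)^{1/2}$ of $N_R^{-1}T_{R'}$ on $L^2$. By (\ref{Triv}) we may replace $A_R^*g$ by $u=(N_R^{-1}T_{R'})^*g$.

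Let $\Psi(x,w)$ be bounded with compact support, and $f_w=\Psi(\cdot,w)\pi(\cdot,w)$. Then
$$\iint\Psi\,\delta u\,\pi\,dw\,\gamma(dx)=\int g\,\frac V{N_R}\,d\gamma,\qquad V:=\int T_{\kappa_{R'}(\cdot+w)-\kappa_{R'}}f_w\,dw.$$
By duality, we have to show
\begin{equation}\label{Dual}
\|V/N_R\|_2^2\le Ch\ee^{-1}\|\Psi\|_{L^2(\pi)}^2.
\end{equation}
Introduce
$$\pi^a(x_2,w)=\frac{\kappa_r(w)e^{-\ps a{w_1}}\varphi(x_2+w_2)}{L_{r^+}(a,x_2)},$$
whose integral in $w$ is at most $1$. Fix $a,\xi\in E$ and $z_2\in F$. For $s\in\Pi$ write $\zeta=(s,x_2-z_2)$. By (\ref{Mult}) and the Cauchy--Schwarz inequality, $|\F V(a,\xi,z_2)|^2\le I_1I_2$, where
\begin{align*}
I_1&=\iiint|\bar\kappa_{R'}(\zeta+\bar w)-\bar\kappa_{R'}(\zeta)|\,e^{-\ps as}\pi^a(x_2,w)\,ds\,dw\,\gamma(dx_2),\\
I_2&=\iint\big(\omega_{R'}(x_2+w_2-z_2)+\omega_{R'}(x_2-z_2)\big)\frac{|\F f_w(a,\xi,x_2)|^2}{\pi^a(x_2,w)}\,dw\,\gamma(dx_2).
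\end{align*}
We claim that
\begin{equation}\label{Row}
I_1\le\frac{Ch}\ee\,\frac{L_R(a,z_2)^2}{L_{R^-}(a,z_2)}.
\end{equation}
Assume this for the moment. By (\ref{Planch}), by (\ref{Col}) in the variable $z_2$, and by Plancherel's formula,
$$\|V/N_R\|_2^2\le\frac{Ch}\ee\iint\Psi^2\pi^2\Big(\int_E\frac{\varphi(x_1-a)}{\pi^a(x_2,w)}da\Big)dw\,\gamma(dx).$$
A Gaussian integration and (\ref{Order}) give
\begin{align*}
\int_E\varphi(x_1-a)e^{\ps a{w_1}}L_{r^+}(a,x_2)da
&=\int\kappa_{r^+}(v)e^{\ps{x_1}{w_1-v_1}+|w_1-v_1|^2/2}\varphi(x_2+v_2)dv\\
&\le e^{\ps{x_1}{w_1}+|w_1|^2}N_{r^+}(x).
\end{align*}
Hence
$$\pi(x,w)\int_E\frac{\varphi(x_1-a)}{\pi^a(x_2,w)}da\le\mathbf 1_G\,\frac{N_{r^+}}{N_r}\,e^{|w_1|^2/2-Q_r(w)}\le2,$$
and (\ref{Dual}) follows.

\vskip 2mm
\noindent$\ast$ \emph{Proof of (\ref{Row}).} Write $\bar\kappa_\rho=\bar\kappa_1(0)e^{-U(\cdot/\rho)}$. The functions $L_\rho$ are evaluated at $(a,z_2)$ unless indicated otherwise. We split the integral in $w$ into two parts.

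Suppose first that $U(\bar w/(hR'))\le1$. By convexity,
$$U\Big(\frac{\zeta+\bar w}{R'}\Big)\le U\Big(\frac\zeta{(1-h)R'}\Big)+h,\qquad U\Big(\frac\zeta R\Big)\le U\Big(\frac{\zeta+\bar w}{R'}\Big)+h.$$
So $\bar\kappa_{R'}(\zeta+\bar w)$ and $\bar\kappa_{R'}(\zeta)$ both lie between $e^{-h}\bar\kappa_{(1-h)R'}(\zeta)$ and $e^h\bar\kappa_R(\zeta)$. This part of $I_1$ is at most $e^hL_R-e^{-h}L_{(1-h)R'}$, which satisfies the bound (\ref{Row}) by Lemma \ref{Recip}.

For the other $w$ we have $U(\bar w/r^+)\ge hR'/r^+\ge1/(4h^2)$, and so
$$\bar\kappa_r(\bar w)\le e^{-hU(\bar w/r^+)}\bar\kappa_{r^+}(\bar w)\le4h\,\bar\kappa_{r^+}(\bar w).$$
Apart from the factor $\kappa_r(w)$, the integrand and the region depend on $w$ only through $\bar w=(s',w_2)$. We may thus integrate in $\bar w$, with $4h\bar\kappa_{r^+}$ in place of $\kappa_r$, and bound the difference in $I_1$ by the sum. The term $\bar\kappa_{R'}(\zeta)$ gives at most $4hL_{R'}$. In the other term use the variables $s''=s+s'$ and $y_2=x_2+w_2$. It gives at most
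$$4h\iint\bar\kappa_{R'}(s'',y_2-z_2)e^{-\ps a{s''}}\Big(\int_F\frac{\omega_{r^+}(y_2-x_2)}{L_{r^+}(a,x_2)}\gamma(dx_2)\Big)ds''\gamma(dy_2)\le ChL_{R'},$$
by (\ref{Col}). Since $L_{R'}\le L_R^2/L_{R^-}$, this proves (\ref{Row}).
\fin

\section{Proof of the main theorem and comments}

We first stay in the setting of Section 3. The next proof combines a dyadic chaining of Rademacher--Menshov type with the classical proof of the dual form of Doob's inequality. Proposition \ref{Far} replaces the martingale property.

\begin{theorem}\label{Finite}
Let $\D$ be a finite set of radii of the form $2^{i2^{-l}}$, with $i,l$ integers, all at least $48r_0$. Then $\|\max_{r\in\D}A_r|f|\|_p\le C\|f\|_p$.
\end{theorem}

{\bf Proof.}
Choose a Borel function $r(x)\in\D$ and let $\A f(x)=A_{r(x)}f(x)$. It suffices to prove $\|\A^*g\|_q\le C\|g\|_q$ for $g\ge0$; the left side is finite because $\D$ is finite. Put
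$$\Omega_j=\{2^j\le r(x)<2^{j+1}\},\qquad\A_j=\mathbf 1_{\Omega_j}\A,\qquad g_j=\mathbf 1_{\Omega_j}g,\qquad u_j=\A_j^*g.$$

\noindent$\ast$ \emph{Chaining.} Let $\D_{j,l}=\{2^{j+i2^{-l}}:0\le i<2^l\}$. For $x\in\Omega_j$, let $r_l(x)$ be the largest element of $\D_{j,l}$ not exceeding $r(x)$. Then $r_{l-1}(x)$ is either $r_l(x)$ or its predecessor in $\D_{j,l}$. Applying Proposition \ref{Near} at all levels larger than $l$, we obtain
\begin{equation}\label{Chain}
\A_j=\sum_{\rho\in\D_{j,l}}\theta_\rho A_\rho+\mathbf 1_{\Omega_j}\mathcal R_{j,l},\qquad\|\mathcal R_{j,l}\|_{p\to p}\le C2^{-cl},
\end{equation}
with functions $\theta_\rho\ge0$, depending on $l$, such that $\sum_\rho\theta_\rho\le\mathbf 1_{\Omega_j}$.

\vskip 2mm
\noindent$\ast$ \emph{Oscillation of $u_j$ at smaller scales.} There is $c_1>0$ with the following property. For $i\le j$ and $2^i\le r<2^{i+1}$, one can find $0\le\pi\le\alpha_r$ such that
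\begin{equation}\label{Osc}
\|A_r-A^\pi\|_{p\to p}\le C2^{-c_1(j-i)},\qquad\|\delta u_{j'}\|_{L^q(\pi)}\le C2^{-c_1(j'-i)}\|g_{j'}\|_q\quad(j'\ge j).
\end{equation}
For $j=i$ take $\pi=0$. Otherwise use (\ref{Chain}) for each $\A_{j'}$, $j'\ge j$, at the level $l=\lfloor c'(j'-i)\rfloor$. Let $\pi$ be the minimum of the functions given by Proposition \ref{Far} for all the pairs $(r,R)$ with $R\in\D_{j',l}$, $j'\ge j$. Then $\alpha_r-\pi$ is at most the sum of the corresponding differences. For $c'$ small, the decay in Proposition \ref{Far} absorbs the $2^l$ terms belonging to $j'$. The remainders are controlled by (\ref{Triv}). This proves (\ref{Osc}).

\vskip 2mm
\noindent$\ast$ \emph{Summation.} Let $S=\A^*g$, $S_j=\sum_{j'\ge j}u_{j'}$ and $H_j=S_j^{q-1}-S_{j+1}^{q-1}\ge0$. Since $S^q\le q\sum_iu_iS_i^{q-1}$,
\begin{equation}\label{Doob}
\|S\|_q^q\le q\sum_{i\le j}\int g_i\,\A_iH_j\,d\gamma.
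\end{equation}
With $\Delta_j=\sum_{j'\ge j}|\delta u_{j'}|$, the mean value theorem gives
$$H_j(x+w)\le H_j(x)+C\Delta_j^{q-1}+C\Delta_jS(x)^{q-2}.$$
For $\pi$ as in (\ref{Osc}), $\|\Delta_j\|_{L^q(\pi)}\le C2^{-c_1(j-i)}\beta_j$, where $\beta_j=\sum_{j'\ge j}2^{-c_1(j'-j)}\|g_{j'}\|_q$.

In the term $(i,j)$ of (\ref{Doob}), use (\ref{Chain}) for $\A_i$ at the level $\lfloor c_1(j-i)/2\rfloor$, and replace each $A_r$ by the corresponding $A^\pi$. Since $\int\pi\,dw\le1$, H\"older's inequality bounds this term by
$$\int g_iH_j\,d\gamma+C2^{-c(j-i)}\|g_i\|_q\Big(\|H_j\|_p+\beta_j^{q-1}+\beta_j\|S\mathbf 1_{\Omega_i}\|_q^{q-2}\Big).$$
We have $\sum_jH_j=S^{q-1}$, hence $\sum_j\|H_j\|_p^p\le\|S\|_q^q$. The $\Omega_i$ are disjoint, and $\sum_j\beta_j^q\le C\|g\|_q^q$. Summing first with $j-i$ fixed, by H\"older's inequality, we get
$$\|S\|_q^q\le C\big(\|g\|_q\|S\|_q^{q-1}+\|g\|_q^q+\|g\|_q^2\|S\|_q^{q-2}\big).$$
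Therefore $\|S\|_q\le C\|g\|_q$.
\fin

{\bf Proof of Theorem \ref{Main}.}
By interpolation with $L^\infty$ we may assume $3/2<p<2$. Realize $\gamma$ as the law of an almost surely convergent series $\sum_i\xi_ix_i$, where $(x_i)$ is an orthonormal basis of the Cameron--Martin space \cite{BG}. Let
$$B_m=\Big\{w\in\R^m:\Big\|\sum_{i\le m}w_ix_i\Big\|\le1\Big\},$$
and let $b_m(r)$ be the standard Gaussian measure of $rB_m$. The function $b$ is positive and log-concave, hence continuous on $(0,\infty)$. Fix $r_0>0$. The distribution functions $b_m$ converge to $b$ uniformly on $[r_0/2,\infty)$. So for large $m$ they satisfy (\ref{Hyp}) for $r\ge r_0$, with constant $2\Lambda$.

For such an $m$, convolve $t^{-1}\mathrm{dist}(\cdot,B_m)^2$ with an even mollifier of width $t$, subtract the value at $0$ and add $t|w|^2$. Call the result $W_t$. The kernels $e^{-W_t}\le1$ converge almost everywhere to $\mathbf 1_{B_m}$ as $t\to0$. By the same uniform convergence, they satisfy the assumption of Section 3 with constant $3\Lambda$ when $t$ is small.

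Let $f$ be bounded and continuous on $X$. Apply Theorem \ref{Finite} to $f(\sum_{i\le m}w_ix_i)$, then let $t\to0$ and $m\to\infty$. For each $r\in\D$ the averages converge almost surely to $A_r|f|(\sum_i\xi_ix_i)$, because $\{\|x-y\|=r\}$ is $\gamma\otimes\gamma$-negligible and balls have positive measure. Fatou's lemma gives
$$\Big\|\max_{r\in\D}A_r|f|\Big\|_p\le C(p,\Lambda)\|f\|_p$$
on $X$. The constant does not depend on $r_0$ or $\D$, and $A_r|f|(x)$ is right continuous in $r$. So the maximum can be replaced by the supremum over all $r>0$. Convergence in $L^p$ implies convergence of every average, so Fatou's lemma extends the inequality to all $f\in L^p$.

Finally, for $f_0$ bounded and continuous, the upper limit in (\ref{Diff}) is at most $\sup_rA_r|f-f_0|+|f-f_0|$. The $L^p$ norm of this function can be made arbitrarily small.
\fin

{\bf Proof of Corollary \ref{Cor}.}
Here the constants may depend on $\alpha$ and on $M=\sup_i\|e_i^*\|$. Define $B_m$ and $b_m$ as above, with $x_i=\sqrt{c_i}\,e_i$. It is enough to consider small $r$. Let $l$ be the number of indices with $c_i\ge r^2$.

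On $\rho B_m$ we have $|w_i|\le M\rho/\sqrt{c_i}$. Formula (\ref{Dim}) and the bound $\Sigma_\rho\le I$ also hold for the indicator of $B_m$. Thus for $\rho\le2r$ and $m\ge l$,
$$\rho b_m'(\rho)/b_m(\rho)\ge l-4M^2\sum_{i\le l}r^2/c_i\ge l-C.$$
Integrating and letting $m\to\infty$ gives $b(r)\le C2^{-l}b(2r)$.

Now take $m=l+\lceil4/\alpha\rceil$. For $r$ small, $\sum_{i>m}\sqrt{c_i}\le2r/l^2$, so $\|\sum_{i>m}\xi_ix_i\|\le r/(2m)$ with probability at least $1/2$. We have $b_m(tr)\ge t^mb_m(r)$ for $t\le1$, and $b_m\ge b$ by Anderson's inequality \cite{BG}. Hence
$$b(r/2)\ge\tfrac12\,b_m\big((1-1/m)r/2\big)\ge c\,2^{-l}b(r).$$
The two estimates give (\ref{Hyp}).

Every infinite dimensional separable Banach space has a system $(e_i,e_i^*)$ as in the statement, by the theorem of Ovsepian and Pe\l czy\'nski \cite{OP}. In dimension $m<\infty$, (\ref{Hyp}) always holds with $\Lambda=2^m$.
\fin

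We end with comments on the hypothesis and on the exponent.

\vspace{5pt}
For diagonal measures on $c_0$, condition (\ref{Hyp}) is also necessary, even for indicator functions. Let $\gamma$ be the law of $(\sigma_i\xi_i)_i$ in $c_0$ and $\beta(u)=\Pr(|\xi_1|\le u)$, so that $b(r)=\prod_i\beta(r/\sigma_i)$. The function $\log[\beta(u)^2/(\beta(u/2)\beta(2u))]$ is positive, continuous and $O(\min(u^2,u^{-2}))$. So (\ref{Hyp}) holds exactly when the number of $\sigma_i$ in $[r,2r]$ is bounded.

The measure $\nu_r(S)=\int A_r\mathbf 1_S\,d\gamma$ is a product. With $u=r/\sigma_i$, its $i$-th factor has, in the coordinate $\xi_i$, the density
$$y\mapsto\int_{y-u}^{y+u}\frac{\varphi(x)}{\Pr(|\xi_1-x|\le u)}\,dx$$
with respect to the Gaussian measure. This density depends continuously on $u$ and tends to $0$ at infinity. So the Hellinger affinity of the factor with the Gaussian measure stays away from $1$ for $u\in[1/2,1]$. If (\ref{Hyp}) fails, the affinity of $\nu_r$ and $\gamma$ therefore tends to $0$ along a sequence $r\to0$. But (\ref{Diff}) for indicators would give $\nu_r(S)\to\gamma(S)$ for every Borel set $S$. The sequence would then be uniformly absolutely continuous by the Vitali--Hahn--Saks theorem, a contradiction.

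We do not claim that (\ref{Hyp}) is necessary for every norm.

\vspace{5pt}
The restriction $p>3/2$ is used only in the interpolation at the end of Proposition \ref{Near}. Our method gives nothing for $1<p\le3/2$, the range which is also left out by the theorem of Bourgain and Carbery.

\end{document}
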